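\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\naf}{\mathit{not}\ }

\title{Paracoherent Argumentation meets Random Frameworks:\\
The Stabilizers that Robust Algorithms Can Reach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paracoherent semantics repairs an argumentation framework without stable extensions by assuming a set of additional attackers, called a stabilizer. We ask how small a stabilizer can be reached on a random framework with $n$ arguments, where each attack is present with probability $c/n$. For every fixed $c$, with high probability some paracoherent extension has a stabilizer of size at most $\sqrt n\ln^2 n$. We compare this with the least fraction $\sigma(c)$ of arguments needed by a \emph{robust} algorithm, that is, one whose output changes on average in $o(n)$ places when a few random attacks change. Local algorithms and normalized polynomials of degree $o(n)$ are robust. We prove that $\sigma(c)=0$ exactly when $c\le e$, that $\sigma(c)=(c-e)^{3+o(1)}$ as $c\downarrow e$, and that $\sigma(c)=(\frac12+o(1))\ln c/c$ as $c\to\infty$. The upper bounds come from linear-time algorithms. The lower bounds need no complexity assumption, but they do not cover all polynomial-time algorithms. In particular, for $c>e$, no way of selecting extensions is both robust and within $o(n)$ stabilizing arguments of stability.
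\end{abstract}

\section{Introduction}

Stable extensions of argumentation frameworks (AFs) \cite{Dung} assign a status to every argument, and they correspond to the answer sets of a logic program. However, they are fragile: a single new attack can destroy all of them. This has motivated semantics that stay close to the stable one and yet resist a local disturbance \cite{CCD}.

Amendola and Ricca \cite{AR} gave a precise meaning to being close to stable. A \emph{stabilizer} of a set $A$ is a set $S$ whose attacks, added to those of $A$, defeat exactly the arguments outside $A$. For instance, the cycle $u\to v\to w\to u$ has no stable extension, but $\{w\}$ admits the stabilizer $\{u\}$. The \emph{paracoherent extensions} are the sets that admit an inclusion-minimal stabilizer. In the worst case, reasoning with them is complete for the second level of the polynomial hierarchy \cite{AR}.

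This leaves two basic questions. On a typical framework, can one find a set with a small stabilizer, even without insisting on minimality? And can closeness to stability be combined with resistance to small changes at all?

In this paper, we study both questions on the sparse random AF, in which an argument has $c$ attackers on average. Small stabilizers exist at every density: $\sqrt n\ln^2 n$ arguments suffice with high probability (Theorem~\ref{th:exist}). We call a rule for selecting a set of arguments \emph{robust} if changing a few random attacks changes $o(n)$ of its verdicts on average. No bound is placed on its running time. Let $\sigma(c)$ be the least relative size of a stabilizer that such rules can reach. Our main result (Theorem~\ref{th:main}) is that $\sigma(c)>0$ for every $c>e$, and that
\[
\sigma(c)=
\begin{cases}
0 & \text{for } c\le e,\\
(c-e)^{3+o(1)} & \text{as } c\downarrow e,\\
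(\tfrac12+o(1))\,\ln c/c & \text{as } c\to\infty .
\end{cases}
\]
Hence, above $e$, robust rules need linearly many stabilizing arguments, although sublinearly many suffice. Moreover, if one always selects a paracoherent extension with a smallest stabilizer, then for $c>e$ a few changed attacks overturn a constant fraction of the verdicts with constant probability (Corollary~\ref{cor:para}).

The exponent $3$ requires a new algorithm. It freezes a small part of the chaotic acceptance dynamics, and then removes every error whose correction is guaranteed to die out. The lower bounds use the overlap gap method \cite{GS,CGPR,Wein,HS}. Near $e$, the two bounds differ by a logarithmic factor.

We first define the problem and state the main theorem. Next, we give the algorithms and prove the lower bounds. Then, we transfer the results to logic programs. Finally, we discuss related work.

\section{Preliminaries}

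We recall stabilizers and fix the probabilistic setting.

\subsection{Argumentation Frameworks and Stabilizers}

An AF is a pair $F=(Ar,att)$, where $Ar$ is a finite set of arguments and $att\subseteq Ar\times Ar$. If $(u,v)\in att$, then $u$ is an \emph{attacker} of $v$, and $v$ is a \emph{target} of $u$. For $X\subseteq Ar$, let $X^+$ be the set of targets of members of $X$, and put
\[
\Gamma(X)=\Gamma_F(X)=Ar\setminus X^+ .
\]
A set $A$ is \emph{conflict-free} if $A\subseteq\Gamma(A)$, and \emph{stable} if $A=\Gamma(A)$. The \emph{defects} of $X$ are the members of the symmetric difference $D(X)=X\sd\Gamma(X)$.

Following \cite{AR}, $S$ is a \emph{stabilizer} of $A$ if $A^+\cup S^+=Ar\setminus A$, that is, if $A=\Gamma(A\cup S)$. In this case $A$ is conflict-free and $D(A\cup S)\subseteq S$. A \emph{paracoherent extension} is a set that admits a stabilizer which is inclusion-minimal among all stabilizers of all sets.

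\subsection{Random Frameworks}

Throughout, $c>0$ is fixed, $p=c/n$, and $n\to\infty$. We write \emph{w.h.p.} for ``with probability tending to $1$''. The random AF $F$ has $Ar=\{1,\dots,n\}$, and each of the $n^2$ ordered pairs is an attack independently with probability $p$. The AF $F^t$ is obtained from $F$ by resampling each ordered pair independently with probability $t$. Thus $F$ and $F^{1/n}$ differ in at most $2c$ attacks on average.

Let $\alpha$ be the unique solution of $\alpha=e^{-c\alpha}$, and let $\lambda=c\alpha$. Since $c=\lambda e^\lambda$, we have $\lambda>1$ exactly when $c>e$. In that case we put
\[
\eta=1-1/\lambda\in(0,1).
\]
Note that $\eta\sim(c-e)/(2e)$ as $c\downarrow e$.

A \emph{rule} assigns, for each $n$, a set $f(F)\subseteq Ar$ to each AF. It may use a random seed independent of $F$. When we compare its outputs on several AFs, the seed is the same. A rule is \emph{local of radius $r$} if the arguments carry i.i.d.\ random marks, and membership of $v$ is a function of the marked ball of radius $r$ around $v$. Distances ignore the direction of attacks.

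We use the standard local limit of sparse random graphs \cite[Chapter~2]{Hof}. Consider the marked random tree in which every node has, as children, independent Poisson$(c)$ numbers of attackers and of targets. If $X$ is given by a fixed local rule, then $|X|/n$ converges in probability to the probability $\rho(X)$ that the root belongs to $X$. Counting attacks from both ends gives
\begin{equation}\label{eq:out}
\rho(X^+)\le \E\bigl[\mathbf 1_{\{\text{root}\in X\}}\cdot\#\{\text{targets of the root}\}\bigr].
\end{equation}
We call such a set $X$ \emph{upstream} if membership of $v$ depends only on the marked directed walks that end in $v$. In the tree, the root then has a Poisson$(c\rho(X))$ number of attackers in $X$. Hence
\begin{equation}\label{eq:up}
\rho(\Gamma(X))=e^{-c\rho(X)}\qquad\text{for upstream }X.
\end{equation}

Finally, we list some standard estimates. For $z\ge0$,
\begin{equation}\label{eq:exp}
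ze^{-z/2}\le 1-e^{-z}\le \frac{z}{1+z/2}.
\end{equation}
A binomial variable with $n$ trials deviates from its mean by $an$ in a given direction with probability at most $e^{-2a^2n}$ (Hoeffding). If its mean is at least $m$, then it is at most $m-a$ with probability at most $e^{-a^2/(2m)}$ (Chernoff). For $\varepsilon\le1/2$, there are at most $e^{H(\varepsilon)n}$ sets of at most $\varepsilon n$ arguments, where $H(\varepsilon)=-\varepsilon\ln\varepsilon-(1-\varepsilon)\ln(1-\varepsilon)\ge\varepsilon$.

\section{Small Stabilizers}

In this section, we show that small stabilizers exist, and we state how well robust rules can approach them.

\begin{definition}[Approximate stability]
A set of arguments is \emph{$\varepsilon$-stable} if it admits a stabilizer of size at most $\varepsilon n$.
\end{definition}

Every set can be turned into one that admits a stabilizer.

\begin{proposition}\label{pr:complete}
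Given $X\subseteq Ar$, let $B=X\cup\Gamma(X)$, $A=\Gamma(B)$, and $S=B\setminus A$. Then $S$ is a stabilizer of $A$, and $S\subseteq D(X)\cup D(X)^+$.
\end{proposition}
\begin{proof}
We have $A\subseteq\Gamma(X)\subseteq B$, so $A\cup S=B$ and $A=\Gamma(A\cup S)$. Let $v\in S\setminus D(X)$. Then $v\in X\cap\Gamma(X)$ and $v\in B^+$. So $v$ has an attacker in $B\setminus X\subseteq D(X)$.
\end{proof}

We call $(A,S)$ the \emph{completion} of $X$.

\begin{example}
In the cycle $u\to v\to w\to u$, let $X=\{u\}$. Then $\Gamma(X)=\{u,w\}$, so the only defect is $w$. The completion is $A=\{w\}$, $S=\{u\}$.
\end{example}

The \emph{type} of a pair of sets $(X,Y)$ is the triple $(x,y,d)=(|X|,|Y|,|X\sd Y|)/n$. There are at most $(n+1)^3$ types. Fix $s\in[0,1]$, and put $X^*=\Gamma_F(X)$ and $Y^*=\Gamma_{F^s}(Y)$. The pairs of indicators $(\mathbf 1_{v\in X^*},\mathbf 1_{v\in Y^*})$ are i.i.d.\ over $v$, and
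\begin{equation}\label{eq:pair}
\begin{gathered}
\Pr(v\in X^*)=(1-p)^{|X|},\qquad \Pr(v\in Y^*)=(1-p)^{|Y|},\\
\Pr(v\in X^*\cap Y^*)=(1-p)^{|X\cup Y|}(1-sp)^{|X\cap Y|}.
\end{gathered}
\end{equation}
In particular, for fixed $s$, the law of $(X^*,Y^*)$ depends only on the type.

\begin{lemma}\label{le:count}
Let $0\le\varepsilon\le1/2$. The expected number of pairs $(X,Y)$ of type $(x,y,d)$ such that $X$ has at most $\varepsilon n$ defects in $F$, and $Y$ has at most $\varepsilon n$ defects in $F^s$, is at most
\[
e^{2H(\varepsilon)n}\,
\Pr\Bigl(\bigl||X^*|-xn\bigr|\le\varepsilon n,\ \ \bigl||Y^*|-yn\bigr|\le\varepsilon n,\ \ |X^*\sd Y^*|\le(d+2\varepsilon)n\Bigr).
\]
\end{lemma}
\begin{proof}
Draw a single pair $(X^*,Y^*)$ from the common law. The required expectation equals the expected number of pairs $(X,Y)$ of the given type with $|X\sd X^*|\le\varepsilon n$ and $|Y\sd Y^*|\le\varepsilon n$. This number never exceeds $e^{2H(\varepsilon)n}$, and it is zero outside the displayed event.
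\end{proof}

\begin{theorem}\label{th:exist}
For every fixed $c>0$, w.h.p.\ $F$ has a paracoherent extension with a stabilizer of size at most $\sqrt n\ln^2n$.
\end{theorem}
\begin{proof}
Let $W$ be the number of stable extensions, and let $k=\lfloor\alpha n\rfloor$. The expected number of stable extensions of size $k$ is $\Pr(\mathrm{Bin}(n,(1-p)^k)=k)$. This binomial has mean $k+O(1)$, so $\E W=\Omega(n^{-1/2})$. Lemma~\ref{le:count} with $\varepsilon=s=0$ gives $\E W^2\le(n+1)^3$. Hence $\Pr(W>0)\ge(\E W)^2/\E W^2=\Omega(n^{-4})$.

Let $h=\min_X|D(X)|$. The $n$ sets of attackers are independent, and replacing one of them changes $h$ by at most $1$. The bounded differences inequality \cite{McD} gives $\Pr(h=0)\le\exp(-2(\E h)^2/n)$. Therefore $\E h=O(\sqrt{n\ln n})$, and w.h.p.\ $h\le\frac12\sqrt n\ln n$. Also, w.h.p.\ no argument has more than $\ln n$ targets. Proposition~\ref{pr:complete} now gives a stabilizer of the required size. A stabilizer of minimum size is inclusion-minimal, so it belongs to a paracoherent extension.
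\end{proof}

We now turn to the rules that look for such sets.

\begin{definition}[Robust rule]
A rule $f$ is \emph{robust} if $\E\,|f(F)\sd f(F^{1/n})|=o(n)$.
\end{definition}

This requirement is weak, as two standard observations show.

\begin{proposition}\label{pr:robust}
The following rules are robust.
\begin{enumerate}
\item Local rules of radius $r=o(\ln n)$.
\item Rules $f(F)=\{v: P_v(F)\ge\omega_v\}$, where the $\omega_v$ are independent and uniform in $[0,1]$, and the $P_v$ are real polynomials of degree at most $\Delta=o(n)$ in the attack indicators, with $\sum_v\E P_v^2=O(n)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) The status of $v$ can change only if, in the union of the two AFs, $v$ is within distance $r$ of a changed pair. By counting paths, the expected number of such $v$ is at most $4c\sum_{i\le r}(4c)^i=o(n)$.

(2) Resampling with probability $t$ multiplies the orthogonal component of degree $j$ by $(1-t)^j$. Thus $\E(P_v(F)-P_v(F^t))^2\le2\Delta t\,\E P_v^2$. For $t=1/n$, these terms sum to $o(n)$. Given both AFs, the status of $v$ changes with probability at most $|P_v(F)-P_v(F^t)|$. The claim follows from the Cauchy--Schwarz inequality.
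\end{proof}

\begin{definition}[Robust stabilizer density]
Let $\sigma(c)$ be the infimum of all $\varepsilon$ for which some robust rule returns an $\varepsilon$-stable set with a probability that does not tend to $0$.
\end{definition}

\begin{theorem}\label{th:main}
The following statements hold.
\begin{enumerate}
\item $\sigma(c)=0$ for $c\le e$, and $\sigma(c)>0$ for $c>e$.
\item There is an absolute constant $C$ such that, for all $c>e$ sufficiently close to $e$,
\[
\frac{(c-e)^3}{C\ln\frac1{c-e}}\ \le\ \sigma(c)\ \le\ C(c-e)^3 .
\]
\item $\sigma(c)=(\frac12+o(1))\ln c/c$ as $c\to\infty$.
\end{enumerate}
Each upper bound is attained w.h.p., up to any fixed additive error, by a robust randomized algorithm that runs in linear time and also outputs the stabilizer.
\end{theorem}

The next two sections prove this theorem.

\section{Computing Small Stabilizers}\label{sec:alg}

In this section, we prove the upper bounds. Each algorithm makes a number of passes over the attacks that does not depend on $n$. All densities are computed in the limiting tree.

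\subsection{Up to the Threshold}

Write $d(X,Y)=\rho(X\sd Y)$. If $X$ and $Y$ are upstream sets of density $\alpha$, then so are $\Gamma(X)$ and $\Gamma(Y)$. Moreover, $\Gamma(X)\cap\Gamma(Y)=\Gamma(X\cup Y)$ and $\rho(X\cup Y)=\alpha+d(X,Y)/2$. By \eqref{eq:up} and \eqref{eq:exp},
\begin{equation}\label{eq:phi}
d(\Gamma(X),\Gamma(Y))=\Phi(d(X,Y)),\qquad\text{where}\quad
\Phi(d)=2\alpha(1-e^{-cd/2})\le\frac{\lambda d}{1+cd/4}.
\end{equation}
Let $Y_0$ contain each argument independently with probability $\alpha$, and let $Y_{i+1}=\Gamma(Y_i)$. Since $\Phi$ is increasing,
\begin{equation}\label{eq:late}
d(Y_i,Y_{i'})\le\Phi^{j}(1)\qquad\text{whenever }i,i'\ge j,
\end{equation}
where $\Phi^j$ is the $j$-th iterate of $\Phi$.

\begin{proposition}\label{pr:easy}
If $c\le e$, then for every $\varepsilon>0$ some local rule returns an $\varepsilon$-stable set w.h.p.
\end{proposition}
\begin{proof}
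Here $\lambda\le1$, so $\Phi(d)<d$ for all $d>0$, and $\Phi^j(1)\to0$. Hence $\rho(D(Y_j))=d(Y_j,Y_{j+1})\to0$. The set $D(Y_j)$ is upstream. By Proposition~\ref{pr:complete} and \eqref{eq:out}, the stabilizer in the completion of $Y_j$ has density at most $(1+c)\rho(D(Y_j))$.
\end{proof}

\subsection{Just Above the Threshold}

Now let $c>e$ and $\eta\le1/40$. Then $c\le3$, $\alpha<1/e$, and $\lambda\le e^{2\eta}$. The sets $Y_i$ no longer settle, but they remain within distance $O(\eta)$ of each other. Freezing a fraction $2\eta$ of the arguments makes the iteration settle, and only a fraction $O(\eta)$ of the frozen arguments end up as defects.

\begin{lemma}\label{le:freeze}
There is an upstream set $Z$ with $\rho(Z)=\alpha$ and $\rho(D(Z))\le5\eta^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:phi}, we have $\Phi(d)<d$ for $d>4\alpha\eta$. Since $4\alpha<2$, it follows that $\Phi(2\eta)\le2\eta$, and that $\Phi^{j_0}(1)\le2\eta$ for some $j_0$. Put $\theta=2\eta$. As $(1-\theta)\lambda<1$, we can choose $k\ge1$ with $((1-\theta)\lambda)^k\le\eta^2$. Let $T=j_0+k+1$.

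Let $P$ contain each argument independently with probability $\theta$, and define
\[
Z_0=Y_T,\qquad Z_{i+1}=(Y_T\cap P)\cup(\Gamma(Z_i)\setminus P).
\]
These sets are upstream. Membership of the root in $P$ is independent of its membership in the sets $Y_j$ and $\Gamma(Z_i)$. Thus each $Z_i$ has density $\alpha$. For $i\ge1$,
\[
d(Z_i,Z_{i+1})=(1-\theta)\,\Phi(d(Z_{i-1},Z_i))\le(1-\theta)\lambda\, d(Z_{i-1},Z_i),
\]
so $d(Z_k,Z_{k+1})\le\eta^2$.

Next, $d(Z_i,Y_j)\le2\eta$ whenever $j\ge j_0+i$. For $i=0$, this is \eqref{eq:late}. The induction step follows from
\[
d(Z_{i+1},Y_j)=\theta\,d(Y_T,Y_j)+(1-\theta)\,\Phi(d(Z_i,Y_{j-1})).
\]

Take $Z=Z_k$. On $P$ it agrees with $\Gamma(Y_{T-1})$. Outside $P$, its defects are exactly $Z_k\sd Z_{k+1}$. Therefore
\[
\rho(D(Z))=\theta\,\Phi(d(Y_{T-1},Z_k))+d(Z_k,Z_{k+1})\le4\eta^2+\eta^2 .\qedhere
\]
\end{proof}

Correcting one defect starts an avalanche of further corrections. Near the threshold, all but a fraction $O(\eta)$ of these avalanches die out. However, one avalanche can open the way for another. We control this interaction by confining all corrections to a small upstream set.

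\begin{theorem}\label{th:cubic}
If $c>e$ and $\eta\le1/40$, then some local rule returns an $O(\eta^3)$-stable set w.h.p. The implied constant is absolute.
\end{theorem}
\begin{proof}
Take $Z$ from Lemma~\ref{le:freeze}, and put $D=D(Z)$ and $L=\lfloor1/(10\eta)\rfloor$. Note that $L-1\ge1/(20\eta)$.

\emph{Step 1: confining the corrections.}
Given an upstream set $Q$, call an attack $(u,w)$ \emph{$Q$-open} if no attacker of $w$ other than $u$ belongs to $Z\setminus Q$. Put
\[
\mu(Q)=c\,e^{-c\rho(Z\setminus Q)}\le\lambda e^{c\rho(Q)}.
\]
If $W$ is upstream, then the expected number of $Q$-open attacks from $W$ to the root is $\mu(Q)\rho(W)$. Indeed, the root has $c\rho(W)$ attackers in $W$ on average, and its other attackers again form an independent Poisson family.

Let $Q'$ be the set of ends of $Q$-open walks of length $0,\dots,L-1$ that start in $D$. This set is upstream and grows with $Q$. If $\rho(Q)\le\eta$, then $\mu(Q)\le e^{5\eta}$, and
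\[
\rho(Q')\le\rho(D)\sum_{i<L}\mu(Q)^i\le5\eta^2Le^{1/2}\le\eta .
\]
So the sequence $Q_0=\emptyset$, $Q_{j+1}=Q_j'$ is increasing, and all its densities are at most $\eta$. Fix $j$ with $\rho(Q_{j+1}\setminus Q_j)\le\eta^3$. From now on, $Q=Q_j$, $\mu=\mu(Q)$, and open means $Q$-open.

\emph{Step 2: making the corrections.}
Call an argument \emph{short} if no open walk of length $L$ starts at it, and \emph{long} otherwise. Let $R$ be the set of ends of open walks, possibly of length $0$, that start at short members of $D$. All members of $R$ are short, $R\subseteq Q'$, and every open attack from $R$ ends in $R$.

Starting from $Z$, perform $L$ synchronous rounds. In each round, a member of $R\cap Q$ is put in the set if the current set does not attack it, and is removed otherwise. No other argument is updated. Let $Z'$ be the result. We claim that
\begin{equation}\label{eq:left}
D(Z')\subseteq\{v\in D: v\text{ is long}\}\cup(Q'\setminus Q).
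\end{equation}
The members of $Z\setminus Q$ stay in the set throughout. Since $R\setminus Q\subseteq Q'\setminus Q$, there are two cases to consider.

Let $w\notin R$. Then $w$ is never updated. Either it has no attacker in $R$, or some attack on it is not open. In the first case none of its attackers is updated, and in the second it has an attacker in $Z\setminus Q$. In both cases, $w\in\Gamma(Z')$ if and only if $w\in\Gamma(Z)$. So $w$ is a defect of $Z'$ only if $w\in D\setminus R$, and then $w$ is long.

Let $w\in R\cap Q$, and let $h(w)\le L-1$ be the greatest length of an open walk inside $R\cap Q$ that ends in $w$. We show by induction on $h(w)$ that $w$ has its final status from round $h(w)+1$ on, and that $w\notin D(Z')$. This is clear if $w$ has an attacker in $Z\setminus Q$. Otherwise all attacks on $w$ are open. Then its attackers in $R\cap Q$ have smaller values of $h$, so all its attackers have their final status from round $h(w)$ on. This completes the induction and proves \eqref{eq:left}.

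\emph{Step 3: counting what is left.}
Follow the attacks leaving the root of the tree. Whether $(u,w)$ is open depends only on the upstream trees of the other attackers of $w$. These trees are disjoint for different attacks on walks from the root, and they are disjoint from the upstream tree of the root. Hence the open walks from the root form a Galton--Watson tree with Poisson$(\mu)$ offspring. This tree and the number of targets of the root are jointly independent of the event that the root is in $D$.

Let $s_i$ be the probability that this tree reaches generation $i$. Then $s_{i+1}=1-e^{-\mu s_i}$, and \eqref{eq:exp} gives $1/s_{i+1}\ge1/(\mu s_i)+1/2$. Since $\mu\le e^{5\eta}$ and $e^{5\eta L}\le e^{1/2}$, we obtain $1/s_i\ge i/4$ for $i\le L$. Thus $s_L\le s_{L-1}\le80\eta$.

The targets of the root form two independent Poisson families. The first consists of those that lie on an open walk of length $L$ from the root, and has mean size $\mu s_{L-1}$. The second has mean size at most $c$. The root is long exactly when the first family is nonempty. By \eqref{eq:out} and \eqref{eq:left},
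\[
\rho\bigl(D(Z')\cup D(Z')^+\bigr)\le5\eta^2\,(s_L+\mu s_{L-1}+cs_L)+(1+c)\eta^3=O(\eta^3).
\]
The algorithm returns the completion of $Z'$. Every step has bounded radius, and Proposition~\ref{pr:complete} concludes the proof.
\end{proof}

\subsection{Many Attacks}

For large $c$, we accept a greedy conflict-free set and choose the stabilizer among the arguments that do not attack it.

\begin{theorem}\label{th:greedy}
Some robust linear-time rule returns w.h.p.\ an $\varepsilon$-stable set, where $\varepsilon=(\frac12+o(1))\ln c/c$ as $c\to\infty$.
\end{theorem}
\begin{proof}
Write $\ell=\ln c$. Scan the arguments in a random order, which we represent by independent uniform times in $[0,1]$. Add an argument to $G$ whenever $G$ remains conflict-free. Independently, flag each argument with a probability $\pi$ chosen below. Let $X$ consist of $G$ and of the flagged arguments that have no target in $G$. Return the completion $(A,S)$ of $X$.

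Membership in $G$ is determined by the paths with decreasing times. The expected number of such paths of length $r$ from an argument is at most $(2c)^r/r!$. So all the sets above agree with local ones, except on an expected fraction of arguments that tends to $0$ with the radius. Hence the rule is robust, and its densities can be computed in the tree.

Call a node \emph{selected} if the greedy procedure accepts it when run on its own subtree. If the parent of $u$ is not in $G$, then $u\in G$ if and only if $u$ is selected. A node with time $z$ is selected with probability $q(z)=\exp(-2c\int_0^zq)$, so $q(z)=1/(1+2cz)$. Hence a node is selected with probability $a=\ln(1+2c)/(2c)$. It has no selected target among its children with probability $b=e^{-ca}=(1+2c)^{-1/2}$. Set
\[
\pi=\frac{\ell/2+\ln\ell}{c\,(b-a)},
\]
which lies in $[0,1]$ for large $c$. Then $\rho(X\setminus G)\le\pi b=(\frac12+o(1))\ell/c$.

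Call an attacker of the root \emph{useful} if it is selected, or if it is flagged and has no selected target among its children. Attackers are useful independently, each with probability at least $a+\pi(b-a)\ge(\ell+\ln\ell)/c$. If the root is not in $G$, then every useful attacker is in $X$. So the root can belong to $U=\Gamma(X)\setminus X$ only if it has no useful attacker. This event has probability at most $1/(c\ell)$. It is independent of the number of selected targets of the root, which has mean $ca$. Counting the attacks from $U$ to $G$ as in \eqref{eq:out}, we obtain
\[
\rho(U)\le\frac1{c\ell},\qquad \rho(G\cap U^+)\le\frac{ca}{c\ell}=O(1/c).
\]
No member of $X$ attacks $G$. Therefore $S\subseteq(X\setminus G)\cup U\cup(G\cap U^+)$, and the bound follows.
\end{proof}

\section{Computational Barriers}\label{sec:low}

In this section, we prove the lower bounds. Given $t$, let $F_0=F$, and obtain $F_{k+1}$ from $F_k$ by resampling each pair with probability $t$. This Markov chain is stationary and reversible. The pair $(F_0,F_k)$ is distributed as $(F,F^s)$, with $s=1-(1-t)^k$.

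\begin{definition}[Barrier]\label{de:barrier}
A number $\varepsilon$ is a \emph{barrier} for $c$ if there are $\delta,\kappa>0$ and an integer $M\ge1$ with the following property. For all large $n$, all $t\in[1/n,1]$, and all deterministic rules $f$, with $K=2M\lceil1/t\rceil$, the event
\begin{equation}\label{eq:smooth}
\begin{gathered}
f(F_k)\text{ is $\varepsilon$-stable in }F_k\text{ for all }k\le K,\text{ and}\\
|f(F_k)\sd f(F_{k+1})|\le\delta n\text{ for all }k<K
\end{gathered}
\end{equation}
has probability at most $e^{-\kappa n}$.
\end{definition}

We first show that a barrier stops every robust rule. The idea of treating success and closeness together along a reversible chain is due to Huang and Sellke \cite{HS}.

\begin{theorem}\label{th:chaos}
Let $\varepsilon$ be a barrier for $c$. There are $\delta,\kappa'>0$ such that the following hold.
\begin{enumerate}
\item For all large $n$, every rule $f$, and every $t\in[1/n,1]$, the probability that $f$ returns $\varepsilon$-stable sets on both $F$ and $F^t$, with $|f(F)\sd f(F^t)|\le\delta n$, is at most $e^{-\kappa' tn}$.
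\item If $f$ is robust, then w.h.p.\ $f(F)$ differs from every $\varepsilon$-stable set in more than $\delta n/3$ arguments. In particular, $\sigma(c)\ge\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Fix the seed. Multiply the transition kernel of the chain by the indicator of the event in the statement. This event is symmetric in the two AFs, so the resulting operator $\mathcal K$ is self-adjoint for the law of $F$. The probability to be bounded is $\langle1,\mathcal K1\rangle$, and the probability of \eqref{eq:smooth} is $\langle1,\mathcal K^K1\rangle$. Since $K$ is even, the spectral theorem and Jensen's inequality give
\[
\langle1,\mathcal K1\rangle^K\le\langle1,\mathcal K^K1\rangle\le e^{-\kappa n}.
\]
As $K\le4M/t$, we can take $\kappa'=\kappa/(4M)$. Now average over the seed.

(2) Say that $f$ succeeds if its output is within $\delta n/3$ of an $\varepsilon$-stable set, and let $q_n$ be the probability of success. Let $g$ be a rule that returns such a set whenever $f$ succeeds. Fix an integer $T\ge1$, and put $t=1-(1-1/n)^T$.

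Resampling with probability $t$ consists of two equal smaller steps. Given the seed and the intermediate AF, the frameworks $F$ and $F^t$ are i.i.d. So $f$ succeeds on both with probability at least $q_n^2$. It also consists of $T$ steps with probability $1/n$. By robustness and the triangle inequality, w.h.p.\ $|f(F)\sd f(F^t)|\le\delta n/3$. Applying (1) to $g$, we obtain $\limsup_n q_n^2\le e^{-\kappa'T}$. Since $T$ is arbitrary, $q_n\to0$.
\end{proof}

\subsection{A Barrier at Every Density above \textit{e}}

For $c>e$, the operator $\Gamma$ typically expands small distances. Two nearly stable sets are nearly fixed by $\Gamma$, and this excludes a whole range of distances between them.

\begin{lemma}\label{le:gap}
Let $c>e$, $\beta=\eta^3/(100c^2)$, and $d_0=\eta/(2c)$. Let $0<\varepsilon\le1/2$ satisfy $H(\varepsilon)\le\beta/4$. For all large $n$ and every $s\in[0,1]$, the following holds with probability at least $1-e^{-\beta n/3}$. Whenever $X$ has at most $\varepsilon n$ defects in $F$, and $Y$ has at most $\varepsilon n$ defects in $F^s$, we have $|X\sd Y|\notin[d_0n,2d_0n]$. If $s\ge1/2$, then moreover $|X\sd Y|>2d_0n$.
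\end{lemma}
\begin{proof}
Note that $\varepsilon\le\eta^2/(32c)$. We show that, for each excluded type $(x,y,d)$, the probability in Lemma~\ref{le:count} is at most $e^{-\beta n}$. Summing over types then gives at most $(n+1)^3e^{-\beta n/2}\le e^{-\beta n/3}$. All $O(1/n)$ terms below are uniform in the type and in $s$.

\emph{Case 1: $|x-\alpha|>\eta/(4c)$, or the same holds for $y$.}
By symmetry, consider $x$. The mean of $|X^*|/n$ is $e^{-cx}+O(1/n)$. Since $e^{-cx}$ is decreasing, $|e^{-cx}-x|\ge|x-\alpha|$. So $|X^*|/n$ must deviate from its mean, in a given direction, by at least $\eta/(5c)$. By Hoeffding's bound, this has probability at most $\exp(-2\eta^2n/(25c^2))\le e^{-\beta n}$.

In the remaining cases, $m=(x+y)/2$ satisfies $|m-\alpha|\le\eta/(4c)$. The union and the intersection of the two sets have relative sizes $m+d/2$ and $m-d/2$. The variable $|X^*\sd Y^*|$ is binomial. By \eqref{eq:pair} and $e^{-cx}+e^{-cy}\ge2e^{-cm}$,
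\begin{equation}\label{eq:mean}
\frac{\E|X^*\sd Y^*|}{n}\ \ge\ 2\alpha e^{-\eta/4}\Bigl(1-e^{-cd/2-cs(m-d/2)}\Bigr)-O(1/n).
\end{equation}

\emph{Case 2: $d_0\le d\le2d_0$.}
Here $cd\le\eta$. By \eqref{eq:exp} and $\lambda\ge e^\eta$, the main term of \eqref{eq:mean} is at least $\lambda de^{-\eta/2}\ge d(1+\eta/2)$. So the mean is at least $d(1+3\eta/8)n$ for large $n$. On the other hand, $d+2\varepsilon\le d(1+\eta/8)$. By Chernoff's bound, the probability is at most
\[
\exp\Bigl(-\frac{d\eta^2n}{32(1+3\eta/8)}\Bigr)\le\exp\Bigl(-\frac{\eta^3n}{88c}\Bigr)\le e^{-\beta n}.
\]

\emph{Case 3: $d<d_0$ and $s\ge1/2$.}
Now $cd/2+cs(m-d/2)\ge cm/2\ge3/8$. So the right side of \eqref{eq:mean} is at least $0.48\alpha$ for large $n$. We have $d_0=\alpha\eta(1-\eta)/2\le\alpha/8$ and $2\varepsilon\le1/(16c)\le\alpha/16$. Hence $|X^*\sd Y^*|/n$ must fall below its mean by at least $\alpha/4\ge1/(4c)$. By Hoeffding's bound, this has probability at most $e^{-n/(8c^2)}\le e^{-\beta n}$.
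\end{proof}

\begin{theorem}\label{th:barrier}
Let $c>e$. Every $\varepsilon\in(0,1/2]$ with $H(\varepsilon)\le\eta^3/(400c^2)$ is a barrier for $c$.
\end{theorem}
\begin{proof}
Take $M=1$ and $\delta=d_0/2$, and assume \eqref{eq:smooth}. Let $X_k$ be the union of $f(F_k)$ and a stabilizer of it of size at most $\varepsilon n$. Then $X_k$ has at most $\varepsilon n$ defects in $F_k$, and $|X_k\sd X_{k+1}|\le(\delta+2\varepsilon)n\le d_0n$.

The distance $|X_0\sd X_k|$ starts at $0$. So either it lies in $[d_0n,2d_0n]$ for some $k$, or it is still below $d_0n$ at $k=K$. Since $1-(1-t)^K\ge1/2$, the conclusion of Lemma~\ref{le:gap} fails for some pair $(F_0,F_k)$ in both cases. As $K\le4n$, this has probability at most $4ne^{-\beta n/3}\le e^{-\beta n/4}$ for large $n$.
\end{proof}

\subsection{The Barrier for Many Attacks}

For large $c$, a small stabilizer forces a large conflict-free set. We combine this observation with Wein's argument for independent sets \cite{Wein}, which we give in the form needed here.

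\begin{theorem}\label{th:dense}
For each $\gamma\in(0,1/4)$ and all sufficiently large $c$, the number $\varepsilon=(\frac12-2\gamma)\ln c/c$ is a barrier for $c$.
\end{theorem}
\begin{proof}
Put $\ell=\ln c$ and $N=n\ell/c$, so that $pN=\ell$. Take $M=\lceil16/\gamma^2\rceil$ and $\delta=\gamma\ell/(4c)$. For large $c$, we have $\binom nm\le(en/m)^m\le e^{m\ell}$ whenever $m\ge\gamma N/4$. We list three events, each of exponentially small probability, and show that \eqref{eq:smooth} implies one of them. Since $K\le4Mn$, union bounds over times cost only polynomial factors.

\emph{First event: a set of the wrong size.}
Call $B$ \emph{dominating} if $\Gamma(B)\subseteq B$. Supersets of dominating sets are dominating. For $m=\lfloor(1-\gamma)N\rfloor$, the expected number of dominating sets of size $m$ is at most
\[
e^{m\ell}\bigl(1-(1-p)^m\bigr)^{n-m}\le\exp\bigl(n\ell^2/c-nc^{\gamma-1}/2\bigr).
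\]
For $m=\lceil2N\rceil$, the expected number of conflict-free sets of size $m$ is at most $e^{m\ell-pm^2}\le e^{-m\ell}$. Both bounds are exponentially small for large $c$. The first event is that some $F_k$ has a set of either kind. If $S$ is a stabilizer of $A$, then $A\cup S$ is dominating. So, outside the first event, every $\varepsilon$-stable set $A$ in any $F_k$ satisfies
\begin{equation}\label{eq:size}
(\tfrac12+\gamma)N\le|A|\le2N.
\end{equation}

\emph{Second event: the output does not move.}
Let $k_0=0$, $A_j=f(F_{k_j})$, and $U_j=A_0\cup\dots\cup A_j$. Here $k_{j+1}$ is the first $k>k_j$ with $|f(F_k)\setminus U_j|\ge\gamma N/4$. Condition on the history up to a stopping time $k_j$, with $j<M$ and $|U_j|\le2MN$. After $\lceil1/t\rceil$ further steps, the ordered pairs are attacks independently, each with probability at least $p/2$. The probability that $U_j$ then contains a conflict-free set of size at least $N/2$ is at most
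\[
2^{2MN}e^{-N\ell/8},
\]
which is exponentially small for large $c$. The second event is that this happens for some $j<M$.

Assume \eqref{eq:smooth}, and assume that neither event occurs. By \eqref{eq:size} and induction, $k_j\le j\lceil1/t\rceil$ for all $j\le M$. Since consecutive outputs differ in at most $\gamma N/4$ arguments,
\begin{equation}\label{eq:new}
m_j:=|A_j\setminus U_{j-1}|\in[\gamma N/4,\gamma N/2]\qquad(1\le j\le M).
\end{equation}

\emph{Third event: such a sequence exists.}
The third event is that there are times $k_0,\dots,k_M\le K$ and sets $A_0,\dots,A_M$ satisfying \eqref{eq:size} and \eqref{eq:new}, with each $A_j$ conflict-free in $F_{k_j}$. Fix the times and all sizes, at polynomial cost. There are at most $e^{2N\ell}$ choices for $A_0$, and then at most $e^{m_j\ell}2^{2MN}$ choices for each further $A_j$.

The set $A_j\cap U_{j-1}$ has at least $(1+\gamma)N/2$ members. Counting both directions, there are at least $(1+\gamma)m_jN$ ordered pairs between this set and $A_j\setminus U_{j-1}$. None of them may be an attack in $F_{k_j}$. These pairs are distinct for different $j$, and distinct pairs evolve independently. Up to a polynomial factor, the expected number of sequences is thus at most
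\[
\exp\Bigl(2N\ell+2M^2N-\gamma\ell\sum_{j=1}^Mm_j\Bigr)\le\exp\bigl(2M^2N-2N\ell\bigr).
\]
This is exponentially small once $\ell\ge2M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bounds are Proposition~\ref{pr:easy} and Theorems~\ref{th:cubic} and~\ref{th:greedy}, since local rules are robust. By Theorem~\ref{th:chaos}, every barrier is a lower bound on $\sigma(c)$. Theorem~\ref{th:barrier} gives a positive barrier for each $c>e$. As $c\downarrow e$, the solution $\varepsilon\le1/2$ of $H(\varepsilon)=\eta^3/(400c^2)$ has order $\eta^3/\ln(1/\eta)$, and $\eta$ has order $c-e$. Finally, Theorem~\ref{th:dense} gives the lower bound for large $c$.
\end{proof}

The next consequence concerns the semantics itself, whatever method is used to compute it.

\begin{corollary}\label{cor:para}
For every $c>e$ there are $\delta,\kappa'>0$ with the following property. Let $f$ be any rule that returns a paracoherent extension with a stabilizer of minimum size. Then, for each fixed $T\ge1$,
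\[
\liminf_{n\to\infty}\ \Pr\bigl(|f(F)\sd f(F^{T/n})|>\delta n\bigr)\ge1-e^{-\kappa'T},
\]
although $F$ and $F^{T/n}$ differ in at most $2cT$ attacks on average.
\end{corollary}
\begin{proof}
Take a barrier $\varepsilon>0$ from Theorem~\ref{th:barrier}. By Theorem~\ref{th:exist}, both outputs are $\varepsilon$-stable w.h.p. Apply Theorem~\ref{th:chaos}(1).
\end{proof}

\section{Relation with Logic Programming}

In this section, we read the results in terms of paracoherent answer sets. The program $P_F$ has one rule $v\leftarrow\naf u_1,\dots,\naf u_k$ for each argument $v$, where $u_1,\dots,u_k$ are the attackers of $v$.

An \emph{HT-model} is a pair $(A,B)$ with $A\subseteq B$, such that $B$ is a model of the program and $A$ is a model of its Gelfond--Lifschitz reduct with respect to $B$. It is \emph{h-minimal} if $A$ is minimal for this $B$, and its \emph{gap} is $B\setminus A$. The semi-equilibrium models are the h-minimal HT-models with an inclusion-minimal gap \cite{AEFLM}. The following is a quantitative form of the correspondence proved in \cite{AR}.

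\begin{proposition}
A set $A$ is $\varepsilon$-stable in $F$ if and only if $P_F$ has an h-minimal HT-model $(A,B)$ whose gap has size at most $\varepsilon n$.
\end{proposition}
\begin{proof}
The reduct of $P_F$ with respect to $B$ is the set of facts $\Gamma(B)$. So the h-minimal HT-models are the pairs $(\Gamma(B),B)$ with $\Gamma(B)\subseteq B$. The gap of such a pair is a stabilizer of $\Gamma(B)$. Conversely, a stabilizer $S$ of $A$ gives the pair $(A,A\cup S)$.
\end{proof}

Hence, for every fixed $c$, the random program $P_F$ has w.h.p.\ a semi-equilibrium model with a gap of at most $\sqrt n\ln^2n$ atoms. For rules that choose the true atoms of an h-minimal HT-model robustly, the infimum of the attainable relative gaps is $\sigma(c)$.

\section{Related Work}

We first discuss the semantics and the random models, and then the methods that we have borrowed.

\subsection{Paracoherent Semantics}

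Stabilizers and paracoherent extensions were introduced in \cite{AR}, where their worst-case complexity is studied. Exact algorithms for paracoherent answer sets are given in \cite{ADFLR}. Our results concern typical inputs and allow approximation.

Robustness is in the spirit of crash resistance \cite{CCD}, but it is a different property. Crash resistance concerns the effect of one part of a framework on unrelated parts. Robustness limits the effect of a small change anywhere, and it is a form of the average sensitivity of Varma and Yoshida \cite{VY}. The obstruction is not specific to paracoherent semantics. Lemma~\ref{le:gap} applies equally to conflict-free sets that leave at most $\varepsilon n$ arguments undecided, which are the sets favoured by stage and semi-stable semantics.

\subsection{Random Frameworks and Programs}

Stable extensions of dense random digraphs were studied, as kernels, by Fernandez de la Vega \cite{Vega}. Easy-hard-easy patterns have been observed in experiments on random programs and frameworks \cite{NT,Gao,ART}. Wang, Wen and Mu \cite{WWM} computed the limiting expected number of answer sets of sparse negative two-literal programs, which correspond to our model.

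The constant $e$ is known as a structural threshold. It governs the Karp--Sipser algorithm \cite{KS}, and the appearance of draws in games on Poisson trees \cite{HM}. In our terms, a draw is an argument left undecided by the grounded semantics. So the easy side of Theorem~\ref{th:main}(1) is essentially known. The failure of grounded reasoning above $e$, however, gives no bound for other algorithms.

The closest structural work is that of Marcus, Turner, Bunin and Derrida \cite{MTBD}. The fixed points of their inhibitory network are our stable extensions. They compute the first two moments of the number of fixed points and describe their clusters. Lemma~\ref{le:count} adapts this kind of counting to approximate solutions of correlated instances. The distance map $\Phi$ goes back to Derrida and Pomeau \cite{DP}. To our knowledge, the lower bounds on the stabilizers that algorithms can reach, the algorithm of Theorem~\ref{th:cubic}, and the exponent $3$ are new.

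\subsection{Overlap Gaps}

The overlap gap method is due to Gamarnik and Sudan \cite{GS}. Its version for correlated instances appears in \cite{CGPR}, and its application to low-degree polynomials in \cite{GJW}. Theorem~\ref{th:chaos} follows the approach of \cite{HS}. The half-optimality of independent sets was proved for local algorithms by Rahman and Vir\'ag \cite{RV}, and for low-degree polynomials by Wein \cite{Wein}. Those results are sharp as the degree tends to infinity, like Theorem~\ref{th:main}(3). In Theorem~\ref{th:main}(1) and (2), the algorithms and the obstruction meet at a finite density.

An overlap gap does not by itself exclude polynomial-time algorithms \cite{LS}. For large $c$, there is further evidence of hardness. By \eqref{eq:size}, any algorithm that improves the constant $\frac12$ finds conflict-free sets that exceed the greedy ones by a constant factor. It would thus solve the sparse form of Karp's problem on independent sets in random graphs \cite{Karp}.

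\section{Conclusion}

We have shown that sparse random frameworks are close to having a stable extension at every density, and that robust rules can exploit this exactly when the mean number of attackers is at most $e$. Beyond that point, they need a positive fraction of the arguments as a stabilizer. This fraction grows with exponent $3$ at the threshold, and it is asymptotic to $\ln c/(2c)$ for large $c$. Linear-time algorithms attain both the exponent and the asymptotic constant.

Two questions remain open. The first is whether the logarithmic factor in Theorem~\ref{th:main}(2) can be removed. The second is whether a polynomial-time algorithm that is not robust can find stabilizers of size $o(n)$ for some $c>e$.

\begin{thebibliography}{99}\small

\bibitem{ADFLR} G.~Amendola, C.~Dodaro, W.~Faber, N.~Leone, and F.~Ricca. On the computation of paracoherent answer sets. In \emph{Proc.\ AAAI}, 2017.

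\bibitem{AEFLM} G.~Amendola, T.~Eiter, M.~Fink, N.~Leone, and J.~Moura. Semi-equilibrium models for paracoherent answer set programs. \emph{Artificial Intelligence} 234, 2016.

\bibitem{AR} G.~Amendola and F.~Ricca. Paracoherent answer set semantics meets argumentation frameworks. \emph{Theory and Practice of Logic Programming} 19, 2019. arXiv:1907.09426.

\bibitem{ART} G.~Amendola, F.~Ricca, and M.~Truszczy\'nski. New models for generating hard random Boolean formulas and disjunctive logic programs. \emph{Artificial Intelligence} 279, 2020.

\bibitem{CCD} M.~Caminada, W.~Carnielli, and P.~Dunne. Semi-stable semantics. \emph{Journal of Logic and Computation} 22, 2012.

\bibitem{CGPR} W.-K.~Chen, D.~Gamarnik, D.~Panchenko, and M.~Rahman. Suboptimality of local algorithms for a class of max-cut problems. \emph{Annals of Probability} 47, 2019.

\bibitem{DP} B.~Derrida and Y.~Pomeau. Random networks of automata: a simple annealed approximation. \emph{Europhysics Letters} 1, 1986.

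\bibitem{Dung} P.~M.~Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. \emph{Artificial Intelligence} 77, 1995.

\bibitem{Vega} W.~Fernandez de la Vega. Kernels in random graphs. \emph{Discrete Mathematics} 82, 1990.

\bibitem{GJW} D.~Gamarnik, A.~Jagannath, and A.~S.~Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. \emph{SIAM Journal on Computing} 53, 2024.

\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Annals of Probability} 45, 2017.

\bibitem{Gao} Y.~Gao. A random model for argumentation framework: phase transitions, empirical hardness, and heuristics. In \emph{Proc.\ IJCAI}, 503--509, 2017.

\bibitem{Hof} R.~van der Hofstad. \emph{Random Graphs and Complex Networks}, Volume 2. Cambridge University Press, 2024.

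\bibitem{HM} A.~E.~Holroyd and J.~B.~Martin. Galton--Watson games. \emph{Random Structures \& Algorithms} 59, 2021. arXiv:1904.04150.

\bibitem{HS} B.~Huang and M.~Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

\bibitem{Karp} R.~M.~Karp. The probabilistic analysis of some combinatorial search algorithms. In \emph{Algorithms and Complexity: New Directions and Recent Results}. Academic Press, 1976.

\bibitem{KS} R.~M.~Karp and M.~Sipser. Maximum matchings in sparse random graphs. In \emph{Proc.\ FOCS}, 1981.

\bibitem{LS} S.~Li and T.~Schramm. Some easy optimization problems have the overlap-gap property. In \emph{Proc.\ COLT}, 2025.

\bibitem{MTBD} S.~Marcus, A.~M.~Turner, G.~Bunin, and B.~Derrida. Fixed points of Boolean networks with sparse connections. arXiv:2603.01008, 2026.

\bibitem{McD} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

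\bibitem{NT} G.~Namasivayam and M.~Truszczy\'nski. Simple random logic programs. In \emph{Proc.\ LPNMR}, 2009.

\bibitem{RV} M.~Rahman and B.~Vir\'ag. Local algorithms for independent sets are half-optimal. \emph{Annals of Probability} 45, 2017.

\bibitem{VY} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. In \emph{Proc.\ SODA}, 2021.

\bibitem{WWM} K.~Wang, L.~Wen, and K.~Mu. Random logic programs: linear model. \emph{Theory and Practice of Logic Programming} 15, 2015. arXiv:1406.6102.

\bibitem{Wein} A.~S.~Wein. Optimal low-degree hardness of maximum independent set. \emph{Mathematical Statistics and Learning} 4, 2022.

\end{thebibliography}
\end{document}
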